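\documentclass[letterpaper,11pt]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\lo}{\operatorname{lo}}
\newcommand{\hi}{\operatorname{hi}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eproof}{\hfill$\Box$}
\newenvironment{alg}[1]{\par\medskip\hrule\smallskip\noindent #1\par\smallskip\hrule\begin{description}}{\end{description}\hrule\medskip}

\begin{document}

\title{Byzantine Fault-Tolerant Multi-Agent Optimization:\\ The Optimal Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\begin{center}Technical Report\\ January 2027\end{center}

\begin{abstract}
We consider $n$ agents, each with a private convex cost function $h_i:\reals\to\reals$, of whom up to $f<n/3$ are Byzantine faulty. The set $\calN$ of non-faulty agents must agree on a minimizer of a convex combination $\sum_{i\in\calN}\alpha_ih_i$ in which at least $\gamma$ weights are at least $\beta$. Su and Vaidya gave an iterative algorithm with $\gamma=|\calN|-f$ and $\beta=\frac{1}{2(|\calN|-f)}$ for costs with bounded Lipschitz derivatives.

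We determine the attainable parameters. Whenever at least one agent is faulty, they are exactly
\[
\gamma\le|\calN|-f\qquad\text{and}\qquad\beta\le\frac1{\gamma+1}.
\]
One iterative algorithm attains all of them, with each agent sending three numbers to the others per iteration. It needs neither differentiability nor bounded gradients, and its estimates converge geometrically to a single point.

The same parameters are attainable in asynchronous systems with $n>3f$, which is more than Su and Vaidya conjectured. We also determine the attainable parameters on every known directed network, and the best weight for $\gamma=n-f$ in executions without faults.
\end{abstract}

\section{System Model and Problem Formulation}\label{sec:model}

Let $\calV=\{1,\dots,n\}$ be a set of agents, and let $f\ge1$ and $n>3f$. An unknown set $\calF$ of $\phi\le f$ agents is Byzantine faulty. These agents may collude and may send different messages to different receivers. We write $\calN=\calV-\calF$. Algorithms are deterministic, and a receiver knows the sender of each message. The system is synchronous except in Section~\ref{sec:async}, and the network is complete except in Section~\ref{sec:graph}.

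Agent $i$ holds a cost function $h_i:\reals\to\reals$ that is \emph{admissible}, meaning that it is convex and has a non-empty compact set of minimizers. At any point $x$, the agent can compute a subgradient $g_i(x)$ of $h_i$. We denote by $R\ge1$ a number such that all minimizers of the non-faulty costs lie in $[-R,R]$. No agent knows $R$.

Su and Vaidya \cite{III} further require a bounded Lipschitz derivative. Our algorithms work for all admissible costs, while our impossibility proofs use only costs from their smaller class.

Figure~\ref{fig:prob} states the problem, which is Problem~2 of \cite{III}.\footnote{The proofs in \cite{III}, and the formulation in \cite{IV}, count the weights with $\alpha_i\ge\beta$, as we do. If one counts those with $\alpha_i>\beta$, the condition $\beta\le\frac1{\gamma+1}$ becomes $\beta<\frac1{\gamma+1}$, with the same proofs.} The parameters are a real $\beta>0$ and an integer $\gamma\ge1$. They may depend on the actual number of faults, and we write $\beta_\phi,\gamma_\phi$ when this matters. An algorithm solves the problem if it meets the requirement for all costs, all sets $\calF$ and all behaviors of the faulty agents.

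\begin{figure}[h]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Problem 1 with parameters $\beta,\gamma$.} The estimates of all non-faulty agents must converge to a common point $\tx$ that is \emph{$(\beta,\gamma)$-valid}. That is, there are weights $\alpha_i\ge0$, $i\in\calN$, with
\[
\tx\in\arg\min_{x\in\reals}\sum_{i\in\calN}\alpha_ih_i(x),\qquad
\sum_{i\in\calN}\alpha_i=1,\qquad
\bigl|\{i\in\calN:\alpha_i\ge\beta\}\bigr|\ge\gamma .
\]
\end{minipage}}
\caption{Problem formulation.}\label{fig:prob}
\end{figure}

The main Byzantine result of \cite{III} (Theorem~4 there) concerns $\gamma=|\calN|-f$ and $\beta=\frac1{2(|\calN|-f)}$. It shows that the estimates approach one another and approach the set of valid points. It does not assert that they have a limit, and it gives no rate for the distance to that set. That report leaves open whether Lipschitz derivatives are needed, and conjectures that $\gamma=|\calN|-2f$ is attainable asynchronously with the same $\beta$.

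Our results are as follows.
\begin{itemize}
\item (Theorem~\ref{thm:imp}) If $\phi\ge1$, no algorithm attains $\beta>\frac1{\gamma+1}$, for any $\gamma$.
\item (Theorem~\ref{thm:sync}) One iterative algorithm attains $\beta=\frac1{\gamma+1}$ simultaneously for all $\gamma\le|\calN|-f$. After $t$ iterations, every non-faulty estimate is within $24R(7/8)^t$ of the common limit.
\item (Theorems~\ref{thm:async} and~\ref{thm:term}) The same parameters are attainable asynchronously. If the agents must instead commit to approximate outputs in finite time, the largest $\gamma$ in an asynchronous system is $|\calN|-2f$.
\item (Theorem~\ref{thm:graph}) On every directed network that admits Byzantine consensus, the same characterization holds with $|\calN|-f$ replaced by an explicit graph parameter. On all other networks the problem is unsolvable.
\item (Theorem~\ref{thm:free}) In the case $\phi=0$, which Theorem~\ref{thm:imp} excludes, the best weight for $\gamma=n-f$ is $\frac1{n-f+\rho}$, where $\rho=\frac12\bigl(\sqrt{f^2+4f}-f\bigr)$.
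\end{itemize}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:imp} proves the impossibility result. Sections~\ref{sec:sync}, \ref{sec:async} and~\ref{sec:graph} treat synchronous, asynchronous and directed networks. Section~\ref{sec:free} treats executions without faults, and Section~\ref{sec:concl} concludes.

\section{Related Work}\label{sec:related}

Problem~1 is due to Su and Vaidya \cite{I}, who proved that $\gamma\le|\calN|-f$ is necessary. Using Byzantine broadcast, they attained this $\gamma$ with
\[
\beta=\max\Bigl\{\frac1n,\ \frac1{2(|\calN|-f)}\Bigr\}.
\]
The iterative algorithm of \cite{III} avoids Byzantine broadcast; see also the conference and journal papers \cite{PODC,TAC}. To our knowledge, the displayed value is the best weight previously proved. The optimal value $\frac1{|\calN|-f+1}$ is strictly larger whenever $\phi\ge1$, and the ratio tends to $2$ when $n=4f$, $\phi=f$ and $f\to\infty$.

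For directed networks, \cite{IV} analyzes algorithms that use only local information. Its Theorem~2 gives a weight that is exponentially small in the number of reduced graphs of the network. Sundaram and Gharesifard \cite{SG} prove convergence to the convex hull of the local minimizers. Tseng and Vaidya \cite{TV} characterize the directed networks that admit Byzantine consensus, and we use their algorithm as a subroutine.

Other work pursues different guarantees. Redundancy among the costs allows the non-faulty sum itself to be minimized \cite{GV}, and redundancy has also been used against asynchrony \cite{LGV}. Without redundancy, \cite{KXS,KS} prove convergence to a region around the minimizer for vector arguments, with a geometric rate in \cite{KS} for smooth strongly convex costs.

We use several known tools. Trimmed sums of gradients appear in \cite{I}. Trimming the estimates, and taking the midpoint of what remains, comes from approximate agreement and clock synchronization \cite{DLPSW,WL}. Normalized subgradient steps of geometrically decreasing length go back to Shor and Goffin \cite{Goffin}. Relaying a value at one threshold and acting on it at a higher one is the device of \cite{Bracha,ST}. Angluin, Fischer and Jiang \cite{AFJ} showed that asynchronous agreement becomes easier when outputs need only stabilize, and Section~\ref{sec:async} is in that spirit. The indistinguishability arguments follow the method of \cite{FLM,TV}.

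\section{Impossibility Results}\label{sec:imp}

Throughout, $H$ denotes the function with $H(0)=0$ and $H'(x)=\max\{-1,\min\{x,1\}\}$.

Suppose that all $n$ agents follow an algorithm that solves Problem~1. Their estimates then have a common limit $\tx$. Faulty agents are free to follow the algorithm, so $\tx$ must be valid for \emph{every} choice of $\calF$.

\begin{theorem}\label{thm:imp}
If Problem~1 is solvable, then $\gamma_\phi\le n-\phi-f$ for $0\le\phi\le f$, and
\[
\beta_\phi\le\frac1{\gamma_\phi+1}\qquad\text{for }1\le\phi\le f.
\]
\end{theorem}

\begin{proof}
The first bound is Theorem~2 of \cite{I}, and we include a proof for completeness. Give $f$ agents the cost $H(x-1)$ and the others the cost $H(x)$. The first group may be faulty, so $\tx=0$. Now let $\calF$ consist of $\phi$ agents of the second group. The derivative at $0$ is $-1$ in the first group and $0$ in the second. Hence the $f$ non-faulty agents of the first group have weight zero.

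For the second bound, fix $\phi\ge1$, and put $\gamma=\gamma_\phi$ and $s=\frac1{\gamma+1}$. Give agent $i$ a cost with
\[
h_i'(x)=\max\bigl\{-s,\ \min\{x-2i,\ 1-s\}\bigr\}.
\]
This derivative equals $-s$ or $1-s$ outside the interval $(2i-s,\,2i+1-s)$. These intervals are disjoint, so $\tx$ lies in the interval of at most one agent. Choose $\calF$ of size $\phi$ containing that agent, if there is one.

Every non-faulty derivative at $\tx$ is now $-s$ or $1-s$. Take any weights for which $\tx$ is a minimizer, and let $P$ be the total weight of the agents with derivative $1-s$. Then $P(1-s)=(1-P)s$, so $P=s$, and none of these agents has weight above $s$. The other agents have total weight $\gamma s$, so at most $\gamma-1$ of them have weight above $s$. Therefore $\beta_\phi\le s$.
\eproof
\end{proof}

The proof also applies to the weaker convergence guarantee of \cite{III}. The sets of valid points are compact, so one can take $\tx$ to be a common accumulation point of the estimates.

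\section{Synchronous Iterative Algorithm with Optimal Weights}\label{sec:sync}

For a list $\mathbf w$ of $n'>2f$ values, sorted as $w_{(1)}\le\dots\le w_{(n')}$, define
\[
\lo(\mathbf w)=w_{(f+1)},\qquad \hi(\mathbf w)=w_{(n'-f)},\qquad T(\mathbf w)=\sum_{i=f+1}^{n'-f}w_{(i)}.
\]
All three are non-decreasing in each entry. Let $q=7/8$ and $\sgn(0)=0$.

Agent $j$ keeps two variables: an estimate $x_j$ and a length scale $r_j$. It moves against the sign of the trimmed sum of the reported subgradients.

\begin{alg}{\textbf{Algorithm 1} for agent $j$:}
\item[\textbf{Initialization:}] Find the least $R_j\in\{1,2,4,\dots\}$ with $g_j(-R_j)\le0\le g_j(R_j)$, and send it to every agent, including $j$. Let $r_j[0]$ be $\hi$ of the $n$ values received, and set $x_j[0]=0$. Here and below, a missing or malformed value is read as $0$. Then perform Steps 1--3 for $t=1,2,\dots$
\item[\textbf{Step 1:}] Send $\bigl(x_j[t-1],\,g_j(x_j[t-1]),\,r_j[t-1]\bigr)$ to every agent.
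\item[\textbf{Step 2:}] Let $\mathbf x,\mathbf g,\mathbf r$ be the lists of the first, second and third entries of the $n$ triples received.
\item[\textbf{Step 3:}] Set $r_j[t]=\hi(\mathbf r)$, $\lambda_j[t]=q^t\lo(\mathbf r)$, and
\begin{equation}\label{eq:update}
x_j[t]=\frac{\lo(\mathbf x)+\hi(\mathbf x)}2-\lambda_j[t]\,\sgn T(\mathbf g).
\end{equation}
\end{alg}

Any power of two larger than $R$ passes the initial test. Hence $R_j\le2R$, and the initialization takes $O(1+\log R)$ local subgradient evaluations. Each iteration takes one more.

\subsection{An Interval of Valid Points}

For $1\le k\le|\calN|$, let $Y_k=[a_k,b_k]$ be the smallest interval that contains all minimizers of all the functions $\sum_{i\in S}h_i$ with $S\subseteq\calN$ and $|S|=k$. Each such function has a non-empty compact set of minimizers inside $[-R,R]$. Thus $Y_k\subseteq[-R,R]$.

The optimal weights come from the following lemma. It gives $\gamma$ agents one unit of weight each, and uses just one further unit to cancel their sum.

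\begin{lemma}\label{lem:round}
Let $u_1\le\dots\le u_\nu$ and $1\le\gamma\le k\le\nu$. Suppose that
\begin{equation}\label{eq:round}
u_1+\sum_{i=1}^ku_i\ \le\ 0\ \le\ u_\nu+\sum_{i=\nu-k+1}^\nu u_i .
\end{equation}
Then there are convex coefficients $\alpha_i$ with $\sum_i\alpha_iu_i=0$, at least $\gamma$ of which are at least $\frac1{\gamma+1}$.
\end{lemma}

\begin{proof}
Deleting the largest terms of a list does not raise its mean, and deleting the smallest does not lower it. So (\ref{eq:round}) also holds with $\gamma$ in place of $k$.

Write $u(S)=\sum_{i\in S}u_i$. Pass from $\{1,\dots,\gamma\}$ to $\{\nu-\gamma+1,\dots,\nu\}$ through sets of size $\gamma$, exchanging one element at a time. Let $S$ be the first set with $u(S)+u_\nu\ge0$. It exists because the last set qualifies.

We claim that $u(S)+u_1\le0$. If $S$ is the initial set, this is (\ref{eq:round}). Otherwise its predecessor $S'$ has $u(S')+u_\nu<0$, and $u(S)\le u(S')+u_\nu-u_1<-u_1$.

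Hence $u(S)+\theta u_1+(1-\theta)u_\nu=0$ for some $\theta\in[0,1]$. Dividing by $\gamma+1$ gives the coefficients.
\eproof
\end{proof}

\begin{lemma}\label{lem:valid}
Every $x\in Y_k$ is $(\frac1{\gamma+1},\gamma)$-valid for every $\gamma\le k$.
\end{lemma}

\begin{proof}
Let $h_i^-$ and $h_i^+$ be the left and right derivatives of $h_i$. For $\theta\in[0,1]$, consider the subgradients $(1-\theta)h_i^-(x)+\theta h_i^+(x)$, $i\in\calN$. Let $A(\theta)$ be the sum of the $k$ smallest and $B(\theta)$ the sum of the $k$ largest. Both functions are continuous.

Since $x\le b_k$, some sum of $k$ costs has a minimizer at or to the right of $x$, and so $A(0)\le0$. Likewise, $x\ge a_k$ gives $B(1)\ge0$. The closed sets $\{A\le0\}$ and $\{B\ge0\}$ are thus non-empty. They cover $[0,1]$ because $A\le B$, so they share a point.

At that point the sorted subgradients satisfy (\ref{eq:round}). Lemma~\ref{lem:round} gives weights for which $0$ is a subgradient of $\sum_i\alpha_ih_i$ at $x$.
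\eproof
\end{proof}

Outside $Y_k$, the faulty agents cannot change the sign of a trimmed sum. This holds even when the subgradients are taken at different points, which is why no smoothness is needed.

\begin{lemma}\label{lem:sign}
Let $S\subseteq\calN$, and let $y_i>b_k$ for each $i\in S$.
\begin{enumerate}
\item[(a)] If $|S|\ge k$, then $\sum_{i\in S}g_i(y_i)>0$.
\item[(b)] Let $\mathbf w$ be a list of length $n'>2f$ that consists of the values $g_i(y_i)$, $i\in S$, and at most $f$ other real numbers. If $|S|\ge k+f$, then $T(\mathbf w)>0$.
\end{enumerate}
If instead $y_i<a_k$ for each $i\in S$, then both sums are negative.
\end{lemma}

\begin{proof}
(a) Let $y=\min_{i\in S}y_i$. For each $S'\subseteq S$ of size $k$, the number $\sum_{i\in S'}g_i(y)$ is a subgradient of $\sum_{i\in S'}h_i$ at a point to the right of all its minimizers. It is therefore positive. Average over $S'$ and use $g_i(y_i)\ge g_i(y)$.

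(b) Let $p=n'-|S|\le f$. The $\ell$-th smallest of the values $g_i(y_i)$ is at most $w_{(\ell+p)}$. So $w_{(p+1)}+\dots+w_{(n'-f)}$ is at least the sum of the $|S|-f$ smallest of these values, which is positive by (a). Deleting the first $f-p$ terms does not lower the mean, so $T(\mathbf w)>0$.

The case $y_i<a_k$ is symmetric.
\eproof
\end{proof}

From now on, $Y=[a,b]$ denotes $Y_{|\calN|-f}$.

\subsection{Asymptotic Consensus under Algorithm 1}

\begin{proposition}\label{prop:range}
Let $\mathbf w$ have one entry for each of the $n$ agents, and let $c$ be the $(f+1)$-th largest non-faulty entry. Then
\[
\min_{i\in\calN}w_i\le\lo(\mathbf w)\le c\le\hi(\mathbf w)\le\max_{i\in\calN}w_i .
\]
\end{proposition}

\begin{proof}
At most $f$ entries lie outside the non-faulty range. At least $f+1$ entries are at least $c$, and at least $|\calN|-f\ge f+1$ entries are at most $c$.
\eproof
\end{proof}

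In any one exchange, the number $c$ is the same for all non-faulty receivers.

Let $M[t]$ and $m[t]$ be the largest and smallest non-faulty estimates. Let $\Lambda[t]=\max_{j\in\calN}\lambda_j[t]$ for $t\ge1$, and let $\Lambda[0]$ be the $(f+1)$-th largest of the numbers $R_i$, $i\in\calN$. The agents need not agree on a stepsize. However, if one of them takes a long step, then all of them have a comparable stepsize in the next iteration.

\begin{lemma}\label{lem:step}
For all $t\ge1$ and $j\in\calN$, we have $q\Lambda[t-1]\le\lambda_j[t]\le\Lambda[t]\le2Rq^t$.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:range} and induction, all non-faulty values $r_i[t]$ lie in $[1,2R]$, and so does $\lo(\mathbf r)$. This gives the upper bound.

Next, $q^tr_i[t]\ge\Lambda[t]$ for all $i\in\calN$ and $t\ge0$. For $t=0$ this is the inequality $\hi\ge c$. For $t\ge1$ it holds because $c$ lies between $\lo(\mathbf r)$ at any non-faulty agent and $\hi(\mathbf r)$ at agent $i$. Hence
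$\lambda_j[t]\ge q^t\min_{i\in\calN}r_i[t-1]\ge q\Lambda[t-1]$.
\eproof
\end{proof}

\begin{lemma}\label{lem:cons}
For all $t\ge0$, we have $M[t]-m[t]\le\frac{14}3\Lambda[t]$.
\end{lemma}

\begin{proof}
The case $t=0$ is clear. By Proposition~\ref{prop:range}, the midpoint in (\ref{eq:update}) lies in $\bigl[\frac{m[t-1]+c}2,\frac{c+M[t-1]}2\bigr]$ at every non-faulty agent. Induction and Lemma~\ref{lem:step} give
\[
M[t]-m[t]\le\tfrac73\Lambda[t-1]+2\Lambda[t]\le\bigl(\tfrac83+2\bigr)\Lambda[t]=\tfrac{14}3\Lambda[t].
\]
\eproof
\end{proof}

\subsection{Optimality of Algorithm 1}

\begin{lemma}\label{lem:trap}
For all $t\ge0$, we have $a-7\Lambda[t]\le m[t]\le M[t]\le b+7\Lambda[t]$.
\end{lemma}

\begin{proof}
By symmetry it suffices to bound $M[t]$. At least $|\calN|-f$ non-faulty agents have $R_i\le\Lambda[0]$, and each of them has $g_i(-R_i)\le0$. By Lemma~\ref{lem:sign}(a), one of them has $-R_i\le b$. Thus $M[0]=0\le b+\Lambda[0]$.

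Let $t\ge1$. If $m[t-1]>b$, then Lemma~\ref{lem:sign}(b) gives $T(\mathbf g)>0$ at every non-faulty agent. By induction and Lemma~\ref{lem:step},
\[
M[t]\le M[t-1]-q\Lambda[t-1]\le b+(7-q)\Lambda[t-1]=b+7q\Lambda[t-1]\le b+7\Lambda[t].
\]
If $m[t-1]\le b$, then Lemmas~\ref{lem:step} and~\ref{lem:cons} give
\[
M[t]\le M[t-1]+\Lambda[t]\le b+\tfrac{14}3\Lambda[t-1]+\Lambda[t]\le b+\tfrac{19}3\Lambda[t].
\]
\eproof
\end{proof}

\begin{theorem}\label{thm:sync}
In every execution of Algorithm~1 there is a point $\tx\in Y$ such that
\[
|x_j[t]-\tx|\le24R\,(7/8)^t\qquad\text{for all }j\in\calN\text{ and }t\ge1 .
\]
Thus Algorithm~1 solves Problem~1 with $\beta=\frac1{\gamma+1}$ for every $\gamma\le|\calN|-f$.
\end{theorem}

\begin{proof}
The update gives $M[t]\le M[t-1]+\Lambda[t]$ and $m[t]\ge m[t-1]-\Lambda[t]$. So for $t'\ge t$ and $i,j\in\calN$,
\[
|x_i[t']-x_j[t]|\le M[t]-m[t]+\sum_{\ell>t}\Lambda[\ell]\le2R\bigl(\tfrac{14}3+7\bigr)q^t\le24Rq^t .
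\]
The estimates therefore have a common limit $\tx$, which obeys the stated bound. Since $\Lambda[t]\to0$, Lemma~\ref{lem:trap} gives $\tx\in Y$. Lemma~\ref{lem:valid} completes the proof.
\eproof
\end{proof}

\section{Asynchronous Iterative Algorithm}\label{sec:async}

Now message delays and agent speeds are arbitrary. Every message between non-faulty agents eventually arrives, every non-faulty agent performs infinitely many iterations, and only finitely many events occur in bounded time. We treat an iteration as a single event.

An agent that proceeds on the first $n-f$ reports and discards the rest may lose $f$ non-faulty costs. Algorithm~2 instead runs a binary search in which a late report can reopen an earlier decision.

We first describe the search tree. Its nodes are intervals, called \emph{cells}, and its root $(-\infty,+\infty]$ has depth $0$. A cell $(l,u]$ has children $(l,s]$ and $(s,u]$. The \emph{split point} $s$ is $0$ at the root, $2l+1$ if only $u$ is infinite, $2u-1$ if only $l$ is infinite, and $\frac{l+u}2$ otherwise. The \emph{search path} of $x\in(-\infty,+\infty]$ lists the split points of the cells containing $x$, in order of depth.

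\begin{proposition}\label{prop:cell}
Suppose that $2^t>4R$. A cell of depth $t$ whose closure meets $[-R,R]$ has length at most $16R^22^{-t}$.
\end{proposition}

The proof is in Appendix~\ref{app:cell}.

For each agent $i$, agent $j$ stores a number $r_{ji}$, initially $+\infty$, and a table of values $g_{ji}(y)$, all initially $-\infty$. Initially $x_j=r_j=+\infty$. In this section $r_j$ is a proposal for the estimate, and the estimates become finite after a finite time.

\begin{alg}{\textbf{Algorithm 2} for agent $j$, in each iteration:}
\item[\textbf{Step 1:}] For each newly arrived well-formed message $(y,g,r)$ from an agent $i$, set $g_{ji}(y)\leftarrow\max\{g_{ji}(y),g\}$ and $r_{ji}\leftarrow\min\{r_{ji},r\}$.
\item[\textbf{Step 2:}] Call $y$ \emph{certified} if $T\bigl(g_{j1}(y),\dots,g_{jn}(y)\bigr)\ge0$. Let $r_j$ be the minimum of $\lo(r_{j1},\dots,r_{jn})$ and all certified points. Set $x_j=\hi(r_{j1},\dots,r_{jn})$.
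\item[\textbf{Step 3:}] Let $y$ be the first point on the search path of $x_j$ that agent $j$ has not yet reported. Report it by sending $(y,g_j(y),r_j)$ to every agent, including $j$.
\end{alg}

We measure time in asynchronous rounds. Let $\tau_0=0$. Let $\tau_{\ell+1}$ be the first time by which every non-faulty agent has performed an iteration after $\tau_\ell$ and after receiving all messages that non-faulty agents sent to it by time $\tau_\ell$. Each $\tau_\ell$ is finite, and $\tau_\ell\to\infty$. The agents do not know these times.

\subsection{Correctness of Algorithm 2}

\begin{lemma}\label{lem:safe}
For each $j\in\calN$, the variables $r_j$ and $x_j$ never increase and are always at least $a$.
\end{lemma}

\begin{proof}
The numbers $r_{ji}$ never increase, and a certified point stays certified. This gives monotonicity.

Let $y$ be certified at $j$. Raise each entry $g_{ji}(y)=-\infty$ to $g_i(y)$ if $i\in\calN$, and to $0$ otherwise. The trimmed sum stays non-negative, so $y\ge a$ by Lemma~\ref{lem:sign}(b).

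If all proposals sent so far by non-faulty agents are at least $a$, then Proposition~\ref{prop:range} shows that $\lo$ and $\hi$ in Step~2 are at least $a$. The lower bound follows by induction on the events of the execution.
\eproof
\end{proof}

\begin{lemma}\label{lem:echo}
Let $z\in\reals$.
\begin{enumerate}
\item[(a)] If every non-faulty agent has $r_j\le z$ at time $\tau_\ell$, then every non-faulty agent has $x_j\le z$ at time $\tau_{\ell+1}$.
\item[(b)] If some non-faulty agent has $x_j\le z$ at time $\tau_\ell$, then all of them do at time $\tau_{\ell+2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A proposal is sent in the iteration in which it is computed. So by time $\tau_{\ell+1}$, each non-faulty agent has at least $n-f$ entries $r_{ji}\le z$.

(b) Agent $j$ has at least $n-f$ entries $r_{ji}\le z$. At least $n-2f\ge f+1$ of them come from non-faulty agents, who sent the same values to everyone. Thus every non-faulty proposal is at most $z$ at time $\tau_{\ell+1}$, and (a) applies.
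\eproof
\end{proof}

\begin{theorem}\label{thm:async}
Under Algorithm~2, the non-faulty estimates converge to a common point of $Y$. Thus Problem~1 is solvable asynchronously with $\beta=\frac1{\gamma+1}$ for every $\gamma\le|\calN|-f$. Moreover, if $2^t>4R$, then from time $\tau_{3t+2}$ on, every non-faulty estimate is within $16R^22^{-t}$ of $Y$.
\end{theorem}

\begin{proof}
Let $(l_t,u_t]$ be the cell of depth $t$ with $l_t\le b<u_t$, and let $s_t$ be its split point. We prove the following claim by induction on $t$.

\smallskip\noindent\emph{If all non-faulty estimates exceed $b$ at time $\tau_{3t}$, then at that time they are all at most $u_t$, and every non-faulty agent has reported $s_0,\dots,s_{t-1}$.}\smallskip

The case $t=0$ is trivial. Suppose that all non-faulty estimates exceed $b$ at time $\tau_{3t+3}$, and hence at all earlier times. By induction, they lie in $(b,u_t]\subseteq(l_t,u_t]$ from $\tau_{3t}$ to $\tau_{3t+3}$. During this period their search paths begin with $s_0,\dots,s_t$. So every non-faulty agent has reported $s_t$ by time $\tau_{3t+1}$.

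If $s_t\le b$, then $u_{t+1}=u_t$ and the claim follows. Otherwise $u_{t+1}=s_t>b$. By time $\tau_{3t+2}$, every non-faulty agent has stored all non-faulty subgradients at $s_t$. At most $f$ of its entries at $s_t$ are then $-\infty$, and replacing them by a sufficiently negative real number leaves $T$ unchanged. By Lemma~\ref{lem:sign}(b), the point $s_t$ is certified. Lemma~\ref{lem:echo}(a) now shows that all non-faulty estimates are at most $s_t$ at time $\tau_{3t+3}$. This proves the claim.

If instead some non-faulty estimate is at most $b$ at time $\tau_{3t}$, then all are at time $\tau_{3t+2}$, by Lemma~\ref{lem:echo}(b). In both cases, Lemma~\ref{lem:safe} places the estimates in $[a,u_t]$ from time $\tau_{3t+2}$ on. Proposition~\ref{prop:cell} gives $u_t-b\le16R^22^{-t}$.

Each estimate is non-increasing and bounded below, so it has a limit, and the limit lies in $Y$. By Lemma~\ref{lem:echo}(b), the limit at one non-faulty agent is at most every value taken by the estimate of any other. Hence the limits coincide, and Lemma~\ref{lem:valid} applies.
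\eproof
\end{proof}

\subsection{The Cost of Termination}

In the \emph{terminating version} of Problem~1, the agents are given an arbitrary $\epsilon>0$. Each non-faulty agent must produce an irrevocable output in finite time, though it may keep answering messages. The outputs must be within $\epsilon$ of one another, and each must be within $\epsilon$ of a valid point. For this version, the value of $\gamma$ conjectured in \cite{III} is exactly right.

We use the algorithm of Abraham, Amit and Dolev \cite{AAD}. In an asynchronous system with $n>3f$, it gives the non-faulty agents, in finite time, outputs that are within $\epsilon$ of one another and lie in the convex hull of their real inputs.

\begin{theorem}\label{thm:term}
In an asynchronous system, the terminating version is solvable with $\beta=\frac1{\gamma+1}$ for every $\gamma\le|\calN|-2f$. Conversely, solvability requires $\gamma_\phi\le n-\phi-2f$ for all $\phi$, and $\beta_\phi\le\frac1{\gamma_\phi+1}$ for $\phi\ge1$.
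\end{theorem}

\begin{proof}
Let $k=|\calN|-2f\ge1$. Each agent descends the tree on its own. It asks all agents for a subgradient at its current split point, and waits for replies from $n-f$ of them. It moves to the left child if their trimmed sum is non-negative, and to the right child otherwise.

At least $n-f-\phi=k+f$ replies are non-faulty. By Lemma~\ref{lem:sign}(b), the current cell $(l,u]$ always has $l\le b_k$ and $u\ge a_k$, so its closure meets $Y_k$. By Proposition~\ref{prop:cell}, its length is eventually at most $\epsilon$. The agent then runs the algorithm of \cite{AAD} with input $u$. All non-faulty inputs, and hence outputs, lie in $[a_k,b_k+\epsilon]$. Now apply Lemma~\ref{lem:valid}.

For the bound on $\gamma_\phi$, partition $\calV$ into sets $A,B,C$ of sizes $f,f,n-2f$. Give $B$ the cost $H(x-1)$ and $C$ the cost $H(x)$. If $A$ is faulty and silent, then $B$ and $C$ produce outputs by some time $\tau$. They produce the same outputs in two further executions, in which $A$ is non-faulty but takes no step until after $\tau$.

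In the first, $A$ has cost $H(x)$ and $\calF=B$. The only valid point is $0$, so the outputs in $C$ are at most $\epsilon$.

In the second, $A$ has cost $H(x-1)$ and $\calF$ consists of $\phi$ agents of $C$. Only the $n-\phi-2f\ge1$ remaining agents of $C$ are non-faulty with cost $H(x)$. If $\gamma_\phi$ exceeds this number, then the cost $H(x-1)$ has total weight $P\ge\beta_\phi$. The unique minimizer of $(1-P)H(x)+PH(x-1)$ is $P$. So some output in $C$ is at least $\beta_\phi-\epsilon$, a contradiction for $\epsilon<\beta_\phi/2$.

For the bound on $\beta_\phi$, use the costs in the second part of the proof of Theorem~\ref{thm:imp}, and let all agents follow the algorithm. As $\epsilon\to0$, their outputs have a common accumulation point, which is valid for every $\calF$. That proof applies to this point.
\eproof
\end{proof}

\section{Optimization over Directed Networks}\label{sec:graph}

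We return to synchronous systems, and let the network be a directed graph $G$ on $\calV$ that is known to the agents. In this section $F,F_1,F_2$ range over sets of at most $f$ agents.

\begin{definition}
A non-empty set $S\subseteq\calV-F$ is \emph{$F$-isolable} if at most $f$ agents outside $S\cup F$ have an edge into $S$. Let $\kappa(F)$ be the smallest size of an $F$-isolable set. The graph $G$ is \emph{feasible} if, for every $F$, any two $F$-isolable sets intersect.
\end{definition}

In the complete graph, $\kappa(\calF)=|\calN|-f$.

Feasibility is the consensus condition of Tseng and Vaidya. Their result \cite[Theorem~1]{TV} concerns binary Byzantine consensus, in which the non-faulty agents must agree in finite time on the input of one of them. It is solvable if and only if the following holds for every partition $A,B,F$ of $\calV$ with $A,B\ne\emptyset$. Either each agent of $B$ is reached from $A$ by $f+1$ paths in $G-F$ that share only their last node, or the same is true with $A$ and $B$ exchanged.

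A feasible graph has this property. If the first alternative fails at $j\in B$, then by Menger's theorem at most $f$ agents other than $j$ meet all paths from $A$ to $j$ in $G-F$. After they are deleted, the agents that still reach $j$ form an $F$-isolable subset of $B$. If the second alternative failed too, then $A$ would contain another $F$-isolable set, disjoint from the first.

For each ordered pair $(F_1,F_2)$, fix a strongly connected component $S(F_1,F_2)$ of $G-(F_1\cup F_2)$ that has no incoming edge from another component. This set is both $F_1$-isolable and $F_2$-isolable. For $j\notin F_1\cap F_2$, let $B_j$ be the union of those of $F_1,F_2$ that do not contain $j$.

\begin{lemma}\label{lem:path}
If $G$ is feasible and $j\notin F_1\cap F_2$, then every agent of $S(F_1,F_2)$ has a path to $j$ in $G-B_j$.
\end{lemma}

\begin{proof}
Say $j\notin F_1$, so that $F_1\subseteq B_j\subseteq F_1\cup F_2$. Let $U$ be the set of agents with a path to $j$ in $G-B_j$. Every edge entering $U$ starts in $B_j$, so $U$ is $F_1$-isolable. Hence $U$ meets $S(F_1,F_2)$. The latter set is strongly connected in $G-B_j$, so it is contained in $U$.
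\eproof
\end{proof}

The agents keep a common cell of the search tree, initially the root. Their estimate is its split point $y$.

\begin{alg}{\textbf{Algorithm 3}, in each iteration:}
\item[\textbf{Step 1:}] For each pair $(F_1,F_2)$, each agent $i\in S(F_1,F_2)$ sends $g_i(y)$ to each $j\notin F_1\cap F_2$ along a fixed path in $G-B_j$. Missing values are read as $0$. Agent $j$ takes the bit $1$ for this pair if the values it receives have a non-negative sum, and $0$ otherwise. Agents in $F_1\cap F_2$ take the bit $0$.
\item[\textbf{Step 2:}] For each pair, run the consensus algorithm of \cite{TV} on these bits. Let $c(F_1,F_2)$ be the result.
\item[\textbf{Step 3:}] If some $F_1$ has $c(F_1,F_2)=1$ for all $F_2$, move to the left child. Otherwise move to the right child.
\end{alg}

\begin{theorem}\label{thm:graph}
If $G$ is feasible, then Algorithm~3 solves Problem~1 with $\beta=\frac1{\gamma+1}$ for every $\gamma\le\kappa(\calF)$. Conversely, if Problem~1 is solvable on $G$, then $G$ is feasible, $\gamma_{|F|}\le\kappa(F)$ for every $F$, and $\beta_\phi\le\frac1{\gamma_\phi+1}$ for $\phi\ge1$.
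\end{theorem}

\begin{proof}
\emph{Achievability.} Let $k=\kappa(\calF)$. Suppose that $F_1=\calF$ or $F_2=\calF$. Then $B_j\supseteq\calF$ for every non-faulty $j$, so the paths to $j$ in Step~1 contain no faulty agent. All non-faulty agents take the same bit, and
\[
c(F_1,F_2)=1\iff\sum_{i\in S(F_1,F_2)}g_i(y)\ge0 .
\]
The set $S(F_1,F_2)$ is $\calF$-isolable, so it consists of at least $k$ non-faulty agents.

A move to the left implies $c(F_1,\calF)=1$ for some $F_1$, and then $y\ge a_k$ by Lemma~\ref{lem:sign}(a). A move to the right implies $c(\calF,F_2)=0$ for some $F_2$, and then $y\le b_k$. Hence the closure of the current cell always meets $Y_k$. By Proposition~\ref{prop:cell}, these nested closures shrink to a point of $Y_k$. Lemma~\ref{lem:valid} applies to that point.

\emph{Necessity.} The proof of the bound on $\beta_\phi$ in Theorem~\ref{thm:imp} does not depend on the network.

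Let $S_0$ be $F$-isolable, and let $P_0$ be the set of agents outside $S_0\cup F$ with an edge into $S_0$. We build two executions together, round by round. In $E$, the faulty set is $F$, the agents of $S_0$ have cost $H(x)$, and all others have cost $H(x-1)$. In $E_0$, the faulty set is $P_0$ and all costs are $H(x)$.

In $E$, the agents of $F$ send to $S_0$ what they send in $E_0$, where they are non-faulty. In $E_0$, the agents of $P_0$ send to $S_0$ what they send in $E$. The agents of $S_0$ cannot distinguish the two executions, so their estimates tend to $0$ in $E$. At the point $0$, only agents of $S_0$ can have positive weight. Thus $\gamma_{|F|}\le|S_0|$.

Finally, suppose that $S_1$ is $F$-isolable and disjoint from $S_0$. Define $P_1$ in the same way, and add an execution $E_1$ with faulty set $P_1$ and all costs $H(x-1)$. Couple the messages to $S_1$ in $E$ and $E_1$ as above. In $E$, the estimates in $S_1$ then tend to $1$ while those in $S_0$ tend to $0$. This contradiction shows that $G$ is feasible.
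\eproof
\end{proof}

\section{Executions without Faults}\label{sec:free}

The proof of Theorem~\ref{thm:imp} needs one faulty agent. When there is none, a slightly larger weight is possible. We determine it on the complete synchronous network for $\gamma=|\calN|-f$. Let $\rho$ be the positive root of
\begin{equation}\label{eq:rho}
\rho^2+f\rho=f .
\end{equation}
Then $\frac12<\rho<1$. For $f=1$, we have $\rho=\frac{\sqrt5-1}2$.

\begin{lemma}\label{lem:free}
For any admissible $h_1,\dots,h_n$ there is a point with both of the following properties.
\begin{enumerate}
\item[(a)] It is $\bigl(\frac1{|\calN|-f+1},|\calN|-f\bigr)$-valid for every $\calN\subseteq\calV$ with $|\calN|\ge n-f$.
\item[(b)] It is $\bigl(\frac1{n-f+\rho},n-f\bigr)$-valid for $\calN=\calV$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:free}.

\begin{theorem}\label{thm:free}
Let $\gamma_\phi=n-\phi-f$ for all $\phi$, and allow messages to contain entire cost functions. Then Problem~1 is solvable if and only if
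\[
\beta_0\le\frac1{n-f+\rho}\qquad\text{and}\qquad\beta_\phi\le\frac1{n-\phi-f+1}\quad\text{for }1\le\phi\le f .
\]
\end{theorem}

\begin{proof}
For sufficiency, each agent distributes its cost by Byzantine broadcast \cite{PSL}, as in \cite{I}. Inadmissible reports are replaced by $H$. The non-faulty agents then hold the same list of $n$ functions, whose non-faulty entries are correct. They output a point from Lemma~\ref{lem:free}, chosen by a common rule.

By Theorem~\ref{thm:imp}, it remains to bound $\beta=\beta_0$. Let $c=\rho/f$. Give $f$ agents the cost $H(x+1)$, another $f$ the cost $H(x-c)$, and the rest the cost $H(x)$. Let all agents follow the algorithm. The first group may be faulty, so $\tx\ge0$. The second may be faulty, so $\tx\le0$.

Now take $\calF=\emptyset$. At $\tx=0$, the three groups have derivatives $1$, $-c$ and $0$. So the total weights $P$ and $Q$ of the first two groups satisfy $P=cQ$. Let $S$ be a set of $n-f$ agents with weights at least $\beta$.

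If $S$ avoids the first group, then it contains the second, and $P\ge cf\beta=\rho\beta$. Hence $1\ge(n-f+\rho)\beta$.

Otherwise $P\ge\beta$, and (\ref{eq:rho}) gives $Q\ge\beta/c=(f+\rho)\beta$. At least $n-2f$ agents of $S$ lie outside the second group. Hence again $1\ge(n-2f)\beta+Q\ge(n-f+\rho)\beta$.
\eproof
\end{proof}

\section{Discussion and Conclusion}\label{sec:concl}

When at least one agent is faulty, the best weight is $\frac1{\gamma+1}$ in every model considered here. The topology and the need to terminate affect only the largest attainable $\gamma$.

A sharper analysis of Algorithm~3 of \cite{III} could not give this weight. That algorithm steps along the midpoint of the trimmed range of the gradients. Suppose that no agent is faulty, that $f+1$ agents have cost $H(x-1)$ and the rest have cost $H(x)$, and that all start at $\frac12$. The estimates then never move. The agents with cost $H(x)$ share total weight $\frac12$, and any $n-f$ agents include at least $n-2f-1$ of them. So for $\gamma=n-f$ that algorithm has $\beta\le\frac1{2(n-2f-1)}$, about half the optimum when $n$ is much larger than $f$.

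Algorithm~1 keeps the low communication and memory cost of \cite{III}, but our other algorithms are more expensive. The tables of Algorithm~2 grow without bound, and its rate applies to the distance from $Y$, not from the limit. Algorithm~3 needs the topology and runs $n^{O(f)}$ consensus instances per iteration. We do not know whether the same parameters can be attained asynchronously with bounded tables, or on directed networks with only local knowledge. We have also not determined the best weight when $\phi=0$, except in the setting of Theorem~\ref{thm:free}. In the other settings it lies between $\frac1{\gamma+1}$ and $\frac1\gamma$ for every attainable $\gamma$.

\appendix
\bigskip
\centerline{\large\bf Appendices}

\section{Proof of Proposition~\ref{prop:cell}}\label{app:cell}

\begin{proof}
By symmetry, consider cells to the right of $0$. The unbounded cell of depth $d\ge1$ is $(2^{d-1}-1,+\infty]$. If its closure meets $[-R,R]$, then $2^d\le2(R+1)\le4R$. So the given cell of depth $t$ is bounded.

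It therefore equals, or descends from, a cell $(2^{d-1}-1,\,2^d-1]$ with $2^d\le4R$. That cell has depth $d+1$ and length $2^{d-1}$. Each further level halves the length, so the given cell has length $2^{2d-t}\le16R^22^{-t}$.
\eproof
\end{proof}

\section{Proof of Lemma~\ref{lem:free}}\label{app:free}

\begin{proof}
We first arrange the subgradients along a continuous path. Consider the tuples $(x,u_1,\dots,u_n)$ with $u_i=(1-\theta)h_i^-(x)+\theta h_i^+(x)$ for all $i$, where $x\in\reals$ and $\theta\in[0,1]$. Any two of them are comparable coordinatewise. The sum $\xi=x+\sum_iu_i$ takes every real value, as one sees by minimizing $\frac12x^2+\sum_ih_i(x)-\xi x$. Hence each coordinate is a non-decreasing $1$-Lipschitz function of $\xi$.

Let $v_1(\xi)\le\dots\le v_n(\xi)$ be the sorted values of the $u_i$. These functions are continuous and non-decreasing. They are all negative for small $\xi$ and all positive for large $\xi$. Write $v(S)=\sum_{i\in S}v_i$ and $T=\sum_{i=f+1}^{n-f}v_i$, and let
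\[
J=\{\xi:\ T+v_{f+1}\le0\le T+v_{n-f}\}.
\]
By continuity and monotonicity, $J$ is a non-empty compact interval $[\xi_0,\xi_1]$, with
\begin{equation}\label{eq:ends}
T=-v_{n-f}\ \text{ at }\xi_0,\qquad T=-v_{f+1}\ \text{ at }\xi_1 .
\end{equation}
Throughout $J$ we have $v_{f+1}\le0\le v_{n-f}$.

\paragraph{Property (a) holds throughout $J$.}
Let $|\calN|=n-\phi$ and $k=n-\phi-f$. The $\ell$-th smallest of the values $u_i$, $i\in\calN$, is at most $v_{\ell+\phi}$. So for these values, the left side of (\ref{eq:round}) is at most
\[
v_{\phi+1}+\sum_{i=\phi+1}^{n-f}v_i\ \le\ v_{f+1}+T\ \le\ 0 .
\]
The right side is non-negative by symmetry. Lemma~\ref{lem:round} gives (a).

\paragraph{Property (b) holds somewhere in $J$.}
Call a set $S$ of $n-f$ ranks \emph{low} at $\xi$ if $v(S)+\rho v_n<0$, and \emph{high} if $v(S)+\rho v_1>0$. No set is both. If some $S$ is neither at some $\xi\in J$, then
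\[
v(S)+\rho\bigl(\zeta v_1+(1-\zeta)v_n\bigr)=0\qquad\text{for some }\zeta\in[0,1].
\]
Dividing by $n-f+\rho$ gives (b).

Suppose that this never happens. Both conditions are open and $J$ is connected, so each $S$ is low throughout $J$ or high throughout $J$. The set $\{1,\dots,n-f\}$ has $v(S)\le T+v_{f+1}\le0$. Since $v_1\le0$, it is not high, so it is low. Symmetrically, $\{f+1,\dots,n\}$ is high.

We pass from the first set to the second as follows. For $i=1,\dots,f$ in turn, let $W_i=\{i,\dots,i+n-f\}$, and list the sets $W_i-\{p\}$ with $p$ decreasing from $i+n-f$ to $i$. The last set listed for $W_i$ is the first one listed for $W_{i+1}$. Hence there are a window $W=W_i$ and ranks $p,p+1\in W$ such that
\[
S=W-\{p+1\}\ \text{ is low}\qquad\text{and}\qquad S'=W-\{p\}\ \text{ is high}.
\]
Note that $W\supseteq\{f+1,\dots,n-f\}$. Subtracting the two defining inequalities gives
\begin{equation}\label{eq:gap}
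v_{p+1}-v_p>\rho\,(v_n-v_1)\qquad\text{throughout }J .
\end{equation}
We derive a contradiction for each position of $p$.

\paragraph{Case (i): $p\ge n-f$.}
Work at $\xi_1$, where $T\ge0$ by (\ref{eq:ends}). Then $v(S)\ge\sum_{i\le n-f}v_i\ge fv_1$. Since $S$ is low, $-v_1>\rho v_n/f$. Using $v_p\ge0$, (\ref{eq:gap}) and (\ref{eq:rho}), we obtain
\[
v_n\ge v_{p+1}-v_p>\rho\,(1+\rho/f)\,v_n=v_n .
\]

\paragraph{Case (ii): $p\le f$.}
Work at $\xi_0$, where $T\le0$. Then $v(S')\le\sum_{i>f}v_i\le fv_n$. Since $S'$ is high, $v_n>-\rho v_1/f$. Using $v_{p+1}\le0$, we obtain in the same way
\[
-v_1\ge v_{p+1}-v_p>\rho\,(1+\rho/f)(-v_1)=-v_1 .
\]

\paragraph{Case (iii): $f+1\le p\le n-f-1$.}
Write $v_i$ for the values at $\xi_0$ and $w_i\ge v_i$ for those at $\xi_1$. Let $\Delta=\sum_{i=f+1}^{n-f}(w_i-v_i)$. By (\ref{eq:ends}),
\[
\Delta=v_{n-f}-w_{f+1}\ge v_{p+1}-w_p .
\]
Also $\Delta\ge(w_p-v_p)+(w_{p+1}-v_{p+1})$. Adding the two bounds gives $2\Delta\ge w_{p+1}-v_p$.

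Since $S$ is low at $\xi_1$ and $S'$ is high at $\xi_0$,
\[
w(W)-w_{p+1}+\rho w_n<0<v(W)-v_p+\rho v_1 .
\]
As $w(W)-v(W)\ge\Delta$, it follows that
\[
\rho\,(w_n-v_1)<w_{p+1}-v_p-\Delta\le\tfrac12(w_{p+1}-v_p)\le\tfrac12(w_n-v_1).
\]
This is impossible, because $w_n\ge v_1$ and $\rho>\frac12$.

\medskip
Hence (b) holds at some $\xi\in J$, and the corresponding point $x$ has both properties.
\eproof
\end{proof}

\end{document}
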